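\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathscr{P}_2(\RR^n)}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\CK}{\mathcal{C}_K}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title{Linear Optimal Transport with an Arbitrary Reference:\\ Uniform stability and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Optimal Transport (LOT) represents a distribution by the optimal transport map from a reference measure. It is exact on shifts and scalings of a template for every reference, while the known error bounds for perturbed shifts and scalings depend on the reference. We ask which perturbations are harmless for all references at once. For a compactly supported log-concave template, we prove that a perturbation of size $\eps$ in total variation moves the map by more than $r$ diameters on a set of mass at most $3\eps/r$, for $0<r\le1$. This holds in every dimension and for every absolutely continuous reference. For a larger variety of densities, including all positive Lipschitz densities on a convex body, we prove a H\"older estimate that is also uniform in the reference. The loss of exponent is unavoidable: in high dimension there are smooth positive templates whose best exponent is arbitrarily small. We deduce almost-isometry and linear separability theorems that are independent of the reference.

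\noindent Keywords: Optimal transport, linear embedding, stability, total variation

\noindent 2020 Math Subject Classification: 49Q22, 35J96, 68T10
\end{abstract}

\section{Introduction}

In many learning problems each data point is a probability measure on $\RR^n$, such as an image or a population of cells. The Wasserstein distance $W_2$ compares such data well, but it is costly and provides no feature vector. Linear Optimal Transport (LOT) \cite{wang} addresses both issues. One fixes a reference measure $\sigma$ and represents $\mu$ by the optimal transport map from $\sigma$ to $\mu$,
\[
F_\sigma(\mu)=T_\sigma^\mu\in L^2(\RR^n,\sigma).
\]

Moosm\"uller and Cloninger \cite{mc} show that $F_\sigma$ is an isometry on the shifts and scalings of a template $\mu$, and that it makes suitable classes of this form linearly separable. These statements hold for \emph{every} absolutely continuous reference. Their extension to perturbed shifts and scalings \cite[Theorems 4.1 and 4.4]{mc} needs a regular reference, and the constants depend on it. The reference, however, is chosen by the user and is often built from the data. This suggests the question studied here: \emph{which perturbations of a template are small in LOT space for all references simultaneously?}

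The stability theory of transport maps has advanced considerably since \cite{mc}. Delalande and M\'erigot \cite{dm} bound $\|T_\sigma^\mu-T_\sigma^\nu\|_{L^2(\sigma)}$ by $CW_1(\mu,\nu)^{1/6}$ for bounded targets and source densities bounded above and below on a convex body. Sharp exponents are now known: $1/3$ in $W_2$ for uniform and log-concave sources on convex sets \cite{oai,ww}, and $1/4$ in $W_1$ for bounded, compactly supported source densities. The latter is due to M\'erigot and is extended to upper Ahlfors regular sources in \cite{ford}. All these constants depend on $\sigma$, and Letrouit \cite{let} constructs a reference for which no such H\"older bound holds. The estimates for transport \emph{plans} in \cite{ford} need only one regular marginal. They allow the source point to move, however, and so do not control the LOT distance.

We know of two earlier kinds of estimates that hold for all references. For targets on $N$ common atoms, Bansil and Kitagawa \cite[Theorem 1.3]{bk} prove stability in total variation with a constant proportional to $N$. For a \emph{uniformly} log-concave template, convexity of the entropy along generalized geodesics \cite{ags} gives a Talagrand inequality for the LOT distance; see \cite[Lemma 2.2]{gmw} and the work of Kolesnikov discussed there. The first estimate degenerates in the continuum limit. The second requires positive curvature and measures the perturbation in relative entropy.

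\subsection{Main contributions}

\begin{itemize}
\item We obtain a dimension-free inequality that requires no positive curvature:
\begin{theorem}[Informal statement of Theorem \ref{thm:weak}]
At a compactly supported log-concave template, $F_\sigma$ is Lipschitz from total variation to weak $L^1$, uniformly in $\sigma$. On measures supported in a fixed ball it is $1/2$-H\"older into $L^2$ at the template, and this exponent is sharp.
\end{theorem}
\item We remove log-concavity, and show that this has a price:
\begin{theorem}[Informal statement of Theorems \ref{thm:holder} and \ref{thm:cascade}]
At a positive Lipschitz density on a convex body, $F_\sigma$ is H\"older in total variation, uniformly in $\sigma$. For some smooth positive densities in dimension $2k-1$, the exponent is at most $11/k$.
\end{theorem}
\item We derive reference-free versions of the two main theorems of \cite{mc} for deformations that are small in Lipschitz norm. For the almost-isometry, smallness in $L^2$, or in a H\"older norm of order below one, is not enough.
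\end{itemize}

The upper bounds are proved by extrapolating two Brenier potentials far beyond the segment joining them and taking a convex envelope. Envelopes of this form are used in pluripotential theory \cite{ddl}. The iteration in Lemma \ref{lem:iterate} adapts Mooney's proof of the Krylov--Safonov theorem \cite{mooney}, with shifts and scalings of a Brenier potential in place of paraboloids.

\section{Preliminaries: Transport maps and Monge--Amp\`ere measures}\label{sec:prelim}

Let $\PP$ be the probability measures with finite second moment. We write $\lambda$ for Lebesgue measure, $|E|=\lambda(E)$, $f_\mu$ for the density of $\mu$, and $\|\cdot\|_\sigma$ for the norm of $L^2(\RR^n,\sigma)$. The total variation distance is $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. A \emph{reference} is any $\sigma\in\PP$ with $\sigma\ll\lambda$. Hessians of convex functions are meant in the almost everywhere sense of Alexandrov.

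\begin{theorem}[\cite{brenier,mccann}]\label{thm:brenier}
Let $\sigma$ be a reference and $\mu\in\PP$. The optimal coupling for the quadratic cost is unique. It is induced by the $\sigma$-a.e.\ unique gradient of a convex function, $T_\sigma^\mu=\nabla\varphi$, that pushes $\sigma$ to $\mu$. If $\mu\ll\lambda$, then $f_\mu(\nabla\varphi)\det D^2\varphi=f_\sigma$ holds $\sigma$-a.e.
\end{theorem}

The Monge--Amp\`ere measure of a convex function $\varphi:\RR^n\to\RR$ is the Borel measure $\MA_\varphi(E)=|\partial\varphi(E)|$. We use the following standard facts \cite{figalli,mccann}.
\begin{enumerate}
\item[(M1)] Almost every $p\in\RR^n$ lies in $\partial\varphi(x)$ for at most one $x$.
\item[(M2)] The absolutely continuous part of $\MA_\varphi$ has density $\det D^2\varphi$.
\item[(M3)] $\MA_{\varphi+\chi}\ge\MA_\varphi+\MA_\chi$, and $\MA_{c\varphi}=c^n\MA_\varphi$ for $c>0$.
\end{enumerate}

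For a convex body $K$, let $\CK$ be the set of convex functions $\varphi:\RR^n\to\RR$ with $\partial\varphi(\RR^n)\subset K$. This set is convex, and it contains every finite-valued supremum of affine functions with slopes in $K$. If $\mu$ is supported in $K$, the potential in Theorem \ref{thm:brenier} can be taken in $\CK$: replace it by the supremum of its tangent planes with slopes in $K$.

\section{The worst-case LOT distance and its properties}\label{sec:worst}

\begin{definition}
For $\mu,\nu\in\PP$, the \emph{worst-case LOT distance} is
\[
W^*(\mu,\nu)=\sup_\sigma\|F_\sigma(\mu)-F_\sigma(\nu)\|_\sigma,
\]
where the supremum runs over all references.
\end{definition}

This is a finite metric. Since $(T_\sigma^\mu,T_\sigma^\nu)_\sharp\sigma$ couples $\mu$ and $\nu$, every LOT distance is at least $W_2$. For $h(x)=cx+a$ with $c>0$, Theorem \ref{thm:brenier} gives the compatibility relation $F_\sigma(h_\sharp\mu)=h\circ F_\sigma(\mu)$ of \cite{mc}. Hence, for maps $h,h'$ of this form,
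\begin{equation}\label{eq:compat}
W^*(h_\sharp\mu,h_\sharp\nu)=c\,W^*(\mu,\nu),\qquad W^*(h_\sharp\mu,h'_\sharp\mu)=W_2(h_\sharp\mu,h'_\sharp\mu).
\end{equation}
The second identity is \cite[Corollary 4.2]{mc}.

All our lower bounds come from the next lemma. It uses degenerating references in the spirit of \cite{cgs}, where Knothe's map is obtained as a limit of Brenier maps. Recursive parallel cuts are also used as a matching algorithm in \cite{bsp}.

\begin{lemma}[Parallel cuts]\label{lem:cut}
Let $\mu,\nu\ll\lambda$ be compactly supported probability measures. Suppose that
\[
m_1:=\mu\{\langle\theta,y\rangle<a\}=\nu\{\langle\theta,y\rangle<b\}\in(0,1),
\]
and set $m_2=1-m_1$. Let $\mu_1,\nu_1$ be the conditional laws on these half-spaces, and $\mu_2,\nu_2$ those on their complements. Then
\[
W^*(\mu,\nu)^2\ge m_1W^*(\mu_1,\nu_1)^2+m_2W^*(\mu_2,\nu_2)^2 .
\]
\end{lemma}

We consider two classes of templates.

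\begin{definition}
Let $\mu$ be a probability measure with density $f$ whose support is a convex body $K$. We call $\mu$ a \emph{log-concave template} if $f$ is log-concave. For $\beta\ge0$, we call $\mu$ a \emph{$\beta$-regular template} if
\begin{equation}\label{eq:regular}
f(ty+(1-t)p)\ge t^\beta f(y)\qquad\text{for all }y,p\in K,\ t\in(0,1].
\end{equation}
\end{definition}

\begin{remark}
Condition \eqref{eq:regular} compares $\mu$ with its own shifts and scalings. It is a Euclidean form of the measure contraction property \cite{ohta}. If $\log f$ is $L$-Lipschitz on $K$, it holds with $\beta=L\operatorname{diam}K$, because $\log t\le t-1$. It also holds for the $\beta$-th power of a nonnegative concave function, and the parameters $\beta$ add under products. Thus $f$ may have many modes and may vanish on $\partial K$.
\end{remark}

Let $\mathcal G_\eps$ be the set of maps $g:\RR^n\to\RR^n$ with $\|g-\id\|_\infty\le\eps$ and $\operatorname{Lip}(g-\id)\le\eps$.

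\begin{lemma}\label{lem:templates}
Let $\mu$ be a template of either class. Then $f$ is bounded, and it is positive in the interior of $K$. In the $\beta$-regular case, $\|f\|_\infty|K|\le2^{n+\beta}$. Moreover, there is $C$ depending only on $\mu$ such that $\TV(\mu,g_\sharp\mu)\le C\eps$ for all $g\in\mathcal G_\eps$ and $\eps\le1/2$.
\end{lemma}

Both lemmas are proved in Section \ref{app:worst}.

\section{Geometry of LOT space for an arbitrary reference}\label{sec:main}

\subsection{Stability in total variation}

We allow the reference to be perturbed along with the target. Given a template $\mu$, references $\sigma_1,\sigma_2$ and measures $\nu_1,\nu_2\in\PP$, let $T_i:\RR^n\to\RR^n$ be any Borel representative of $T_{\sigma_i}^{\nu_i}$, and set
\begin{equation}\label{eq:eps}
\eps=\TV(\sigma_1,\sigma_2)+\TV(\nu_1,\mu)+\TV(\nu_2,\mu).
\end{equation}

\begin{theorem}\label{thm:weak}
If $\mu$ is a log-concave template with support $K$, then
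\[
\sigma_1\{T_1-T_2\notin r(K-K)\}\le\frac{3\eps}{r}\qquad\text{for all }r\in(0,1].
\]
In particular, if $K\cup\operatorname{supp}\nu$ has diameter at most $D$, then
\[
W^*(\mu,\nu)^2\le6D^2\,\TV(\mu,\nu).
\]
\end{theorem}

\begin{theorem}\label{thm:holder}
Let $\mu$ be a $\beta$-regular template with support $K$. Set
\[
\kappa=\|f_\mu\|_\infty|K|,\qquad \delta=\frac{1}{e\,4^{\beta+1}\log(n+1)} .
\]
Then
\[
\sigma_1\{T_1-T_2\notin r(K-K)\}\le4\kappa\Big(\frac{\eps}{r}\Big)^{\delta}\qquad\text{for all }r\in(0,1].
\]
In particular, if $K\cup\operatorname{supp}\nu$ has diameter at most $D$, then
\[
W^*(\mu,\nu)^2\le5\kappa D^2\,\TV(\mu,\nu)^\delta.
\]
\end{theorem}

\begin{proof}
Both theorems follow from the contact set estimates of Section \ref{app:envelope}. The details are in Section \ref{app:main}.
\end{proof}

\begin{remark}
Let $\nu_1=\nu_2=\mu$ be uniform on $[0,1]^n$. Then $T_i$ is a Monge--Kantorovich rank map of $\sigma_i$ \cite{cghh}, and Theorem \ref{thm:weak} reads
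\[
\sigma_1\Big\{\max_{1\le j\le n}|(T_1-T_2)_j|>r\Big\}\le\frac{3\,\TV(\sigma_1,\sigma_2)}{r}.
\]
This is a robustness bound for multivariate ranks that depends on neither the data distribution nor the dimension.
\end{remark}

One might expect the exponent $1/2$ of Theorem \ref{thm:weak} to persist for smooth positive densities, with only a worse constant. The next result shows that it fails in dimension $45$, and that no single exponent works in all dimensions.

\begin{theorem}\label{thm:cascade}
Let $k\ge8$ and $n=2k-1$. There are a convex polytope $K\subset\RR^n$, a probability measure $\mu$ with a smooth positive density on $K$, a constant $c>0$, and probability measures $\nu_i\ne\mu$ supported in a fixed ball, such that $\TV(\mu,\nu_i)\to0$ and
\[
W^*(\mu,\nu_i)\ge c\,\TV(\mu,\nu_i)^{11/k}.
\]
\end{theorem}

\begin{proof}
We construct a self-similar sequence of parallel cuts that amplifies a perturbation much faster than it loses mass. See Section \ref{app:cascade}.
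\end{proof}

\begin{remark}
We have not determined the best exponent for $\beta$-regular templates in a fixed dimension. Our upper bounds also use convexity of the support. We do not know whether the maps $F_\sigma$ are equicontinuous in total variation, on measures in a fixed ball, at every absolutely continuous template.
\end{remark}

\subsection{Almost-isometry and linear separability}

For a template $\mu$, set $\alpha_\mu=1/2$ in the log-concave case and $\alpha_\mu=\delta/2$ otherwise. Lemma \ref{lem:templates} and the theorems above give a constant $C_\mu$ such that
\begin{equation}\label{eq:deform}
W^*(\mu,g_\sharp\mu)\le\Theta_\mu(\eps):=C_\mu\eps^{\alpha_\mu}\qquad\text{for }g\in\mathcal G_\eps,\ \eps\le1/2.
\end{equation}
Let $\mathcal E_R=\{x\mapsto cx+a:0<c\le R,\ a\in\RR^n\}$, and fix $\eps\le1/2$.

\begin{corollary}\label{cor:iso}
Let $\mu_i=(h_i\circ g_i)_\sharp\mu$ with $h_i\in\mathcal E_R$ and $g_i\in\mathcal G_\eps$, $i=1,2$. For every reference $\sigma$,
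\[
0\le\|F_\sigma(\mu_1)-F_\sigma(\mu_2)\|_\sigma-W_2(\mu_1,\mu_2)\le4R\,\Theta_\mu(\eps).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:compat} and \eqref{eq:deform}, $\mu_i$ is within $R\Theta_\mu(\eps)$ of $(h_i)_\sharp\mu$ in $W^*$, hence also in $W_2$. The two metrics agree on the pair $(h_1)_\sharp\mu,(h_2)_\sharp\mu$. Apply the triangle inequality in each metric.
\end{proof}

For log-concave templates this recovers the rate $\eps^{1/2}$ of \cite[Theorem 4.1]{mc} with no regularity assumption on the reference. In exchange, the deformation is measured in a stronger norm.

\begin{corollary}
Let $\mu,\nu$ be templates and let $\mathcal H\subset\mathcal E_R$ be convex. Suppose that
\[
\Delta:=\inf_{h,h'\in\mathcal H}W_2(h_\sharp\mu,h'_\sharp\nu)>\Delta_0:=R\,\Theta_\mu(\eps)+R\,\Theta_\nu(\eps).
\]
Then, for every reference $\sigma$, the images under $F_\sigma$ of the classes $\{(h\circ g)_\sharp\mu\}$ and $\{(h\circ g)_\sharp\nu\}$, with $h\in\mathcal H$ and $g\in\mathcal G_\eps$, are separated by a slab of width $\Delta-\Delta_0$.
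\end{corollary}

\begin{proof}
The sets $\{h\circ T_\sigma^\mu:h\in\mathcal H\}$ and $\{h\circ T_\sigma^\nu:h\in\mathcal H\}$ are convex and at distance at least $\Delta$. By the Hahn--Banach theorem, a slab of width $\Delta$ separates them. The two embedded classes lie within $R\Theta_\mu(\eps)$ and $R\Theta_\nu(\eps)$ of these sets, respectively.
\end{proof}

\section{Examples: The cube and blurred images}

Let $n\ge2$ and let $\mu$ be uniform on $[0,1]^n$. In the first three examples we apply Lemma \ref{lem:cut}, and bound the distance between matched pieces from below by the difference of their means.

\paragraph{The exponent $1/2$ is sharp.}
Let $g(y)=y+\eps y_2e_1$ on the cube, with $\eps\le1/2$, and let $\nu=g_\sharp\mu$. Then $\TV(\mu,\nu)=\eps/2$ and $W_2(\mu,\nu)\le\eps$. The pieces $\{y_1<\eps/2\}$ of $\mu$ and $\{y_1<\eps\}$ of $\nu$ both have mass $\eps/2$. The means of $y_2$ on them are $1/2$ and $1/3$. Hence $W^*(\mu,\nu)^2\ge\eps/72$. So the exponent of $\eps$ is optimal in Theorem \ref{thm:weak} and in the log-concave case of Corollary \ref{cor:iso}.

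\paragraph{Weaker norms on the deformation do not suffice.}
Define diffeomorphisms $g_m$ of the cube by
\[
g_m^{-1}(y)=y+\frac{(y_2-\frac12)(1-\cos2\pi my_1)}{2\pi m}\,e_1 .
\]
They are uniformly Lipschitz and $\|g_m-\id\|_\infty\le1/(2\pi m)$. Thus $g_m\to\id$ in every H\"older norm of order below one. The measure $\nu_m=(g_m)_\sharp\mu$ has density $1+(y_2-\frac12)\sin2\pi my_1$. Cut both measures at the points $y_1=j/(2m)$. The mean of $y_2$ on the slabs is $\frac12$ for $\mu$, and alternates between $\frac12\pm\frac1{6\pi}$ for $\nu_m$. Therefore $W^*(\mu,\nu_m)\ge1/(6\pi)$ for all $m$. In particular, the $L^2$ tubes of \cite{mc} admit no reference-free almost-isometry.

\paragraph{Bounds on the density do not suffice.}
The density of $\nu_m$ takes values in $[\frac12,\frac32]$. Obtain $\nu_m'$ from $\nu_m$ by translating its first slab by $e_1$. Then $\TV(\nu_m,\nu_m')=1/(2m)$. Matching the slabs in order pairs opposite signs, so $W^*(\nu_m,\nu_m')\ge1/(3\pi)$. Hence \eqref{eq:regular} cannot be replaced by upper and lower density bounds in Theorem \ref{thm:holder}.

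\paragraph{Blurring restores stability in $W_2$.}
Let $K$ be a convex body of diameter $D$, regarded as an image frame, and fix $\tau>0$. For a probability measure $\rho$ on $K$, let $\mathcal B\rho$ have density proportional to $\int e^{-\|y-x\|^2/(2\tau^2)}\,d\rho(x)$ on $K$. The logarithm of this density is $D/\tau^2$-Lipschitz, so $\mathcal B\rho$ is $\beta$-regular with $\beta=D^2/\tau^2$. The kernel is Lipschitz and bounded below on $K\times K$, so $\TV(\mathcal B\rho,\mathcal B\rho')\le C_{K,\tau}W_2(\rho,\rho')$. Theorem \ref{thm:holder} gives
\[
\|F_\sigma(\mathcal B\rho)-F_\sigma(\mathcal B\rho')\|_\sigma\le C'_{K,\tau}\,W_2(\rho,\rho')^{\delta/2}
\]
for all probability measures $\rho,\rho'$ on $K$ and all references $\sigma$.

\section{Appendix}

\subsection{Envelopes of extrapolated potentials}\label{app:envelope}

Let $\mu$ be a template of either class, with density $f$ and support $K$. Let $\sigma$ be a reference and $\eps\in(0,1)$. Throughout this subsection, $\varphi,\psi\in\CK$ satisfy
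\begin{equation}\label{eq:trim}
(\nabla\psi)_\sharp\sigma=\mu,\qquad(\nabla\varphi)_\sharp\sigma\le\frac{\mu}{1-\eps}.
\end{equation}
For $s\ge2$, put $t=1-1/s$ and
\[
w_s=\varphi+s(\psi-\varphi).
\]
Let $\chi_s$ be the supremum of the affine minorants of $w_s$ with slope in $K$, and let $\Gamma_s=\{\chi_s=w_s\}$ be the contact set. Since $\psi=t\varphi+(1-t)w_s$,
\begin{equation}\label{eq:touch}
\psi\ge t\varphi+(1-t)\chi_s,\qquad\text{with equality on }\Gamma_s.
\end{equation}
The two gradients are close on $\Gamma_s$, by \eqref{eq:grad} below. Our aim is to show that $\Gamma_s$ is large.

\begin{lemma}\label{lem:env}
The function $\chi_s$ is the largest element of $\CK$ below $w_s$, and the following hold.
\begin{enumerate}
\item The measure $\MA_{\chi_s}$ is concentrated on $\Gamma_s$, is absolutely continuous with respect to $\sigma$, and is pushed by $\nabla\chi_s$ to $\lambda|_K$.
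\item At $\sigma$-a.e.\ point of $\Gamma_s$,
\begin{equation}\label{eq:grad}
\nabla\psi=t\nabla\varphi+(1-t)\nabla\chi_s
\end{equation}
and
\begin{equation}\label{eq:jac}
f(\nabla\psi)\,(\det D^2\varphi)^t(\det D^2\chi_s)^{1-t}\le f_\sigma\le\frac{f(\nabla\varphi)\det D^2\varphi}{1-\eps}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_K$ be the support function of $K$. Take $p\in\operatorname{int}K$ and $\eta>0$ with $B(p,2\eta)\subset K$. The values of $\nabla\psi$ are dense in $K$, so finitely many of them form an $\eta/s$-net. The corresponding tangent planes give $\psi(x)\ge h_K(x)-\eta\|x\|/s-C$. Also $\varphi\le h_K+\varphi(0)$. Hence
\[
w_s(x)-\langle p,x\rangle\ge h_K(x)-\langle p,x\rangle-\eta\|x\|-C'\ge\eta\|x\|-C'.
\]
The left side therefore attains its minimum at some $x$. It follows that $\chi_s$ is finite, that $x\in\Gamma_s$, and that $p\in\partial\chi_s(x)$. Thus $\chi_s\in\CK$ and $\operatorname{int}K\subset\partial\chi_s(\Gamma_s)$, so $\MA_{\chi_s}$ has mass $|K|$ and is concentrated on $\Gamma_s$. Maximality holds because each element of $\CK$ is the supremum of its tangent planes.

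Let $E\subset\Gamma_s$ be a Borel set with $\sigma(E)=0$. By (M1) and $\mu\ll\lambda$, we have $\mu(\partial\psi(E))=\sigma(E)=0$. Since $f>0$ in the interior of $K$, this gives $\MA_\psi(E)=0$. By \eqref{eq:touch}, every subgradient of $t\varphi+(1-t)\chi_s$ at a point of $E$ is a subgradient of $\psi$ there. With (M3),
\[
s^{-n}\MA_{\chi_s}(E)\le\MA_{t\varphi+(1-t)\chi_s}(E)\le\MA_\psi(E)=0.
\]
So $\MA_{\chi_s}\ll\sigma\ll\lambda$. In particular, $\MA_{\chi_s}$ is concentrated on the points where $\chi_s$ is differentiable. Its image under $\nabla\chi_s$ is then $\lambda|_K$, by the definition of $\MA_{\chi_s}$.

At almost every point of $\Gamma_s$, the three functions in \eqref{eq:touch} have second order expansions. This gives \eqref{eq:grad} and $D^2\psi\ge tD^2\varphi+(1-t)D^2\chi_s$. Concavity of $\log\det$ and Theorem \ref{thm:brenier} for $\psi$ give the first inequality in \eqref{eq:jac}. Theorem \ref{thm:brenier} for $\varphi$ and \eqref{eq:trim} give the second.
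\end{proof}

By part 1 and (M2), $\MA_{\chi_s}$ has density $\det D^2\chi_s$ and gives no mass to the exceptional set in part 2. Since $f_\sigma>0$ holds $\sigma$-a.e., we may also assume that $f(\nabla\varphi)$ and $\det D^2\varphi$ are positive in \eqref{eq:jac}.

\begin{lemma}\label{lem:lc}
If $\mu$ is log-concave, then $\sigma(\Gamma_s)\ge(1-\eps)^{s-1}\ge1-(s-1)\eps$.
\end{lemma}

\begin{proof}
By \eqref{eq:grad}, $f(\nabla\psi)\ge f(\nabla\varphi)^tf(\nabla\chi_s)^{1-t}$. Using both inequalities of \eqref{eq:jac}, we get
\[
\big((1-\eps)f_\sigma\big)^t\big(f(\nabla\chi_s)\det D^2\chi_s\big)^{1-t}\le f_\sigma\qquad\sigma\text{-a.e.\ on }\Gamma_s.
\]
Since $t/(1-t)=s-1$, this says that $f(\nabla\chi_s)\det D^2\chi_s\le(1-\eps)^{1-s}f_\sigma$. By Lemma \ref{lem:env},
\[
1=\int_Kf\,d\lambda=\int_{\Gamma_s}f(\nabla\chi_s)\,d\MA_{\chi_s}\le(1-\eps)^{1-s}\sigma(\Gamma_s).
\]
The remaining inequality is Bernoulli's.
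\end{proof}

Without log-concavity, one envelope captures only a fixed fraction of the mass. We recover the rest by decreasing $s$ geometrically.

\begin{lemma}\label{lem:iterate}
If $\mu$ is $\beta$-regular, then $(1-\eps)\,\sigma(\Gamma_s^c)\le\kappa\,(s\eps)^\delta$, with $\kappa$ and $\delta$ as in Theorem \ref{thm:holder}.
\end{lemma}

\begin{proof}
First let $2\le s\le1/\eps$, so that $1-\eps\ge t$. By \eqref{eq:regular} and \eqref{eq:grad}, $f(\nabla\psi)\ge t^\beta f(\nabla\varphi)$. Then \eqref{eq:jac} gives, $\sigma$-a.e.\ on $\Gamma_s$,
\[
\frac{\det D^2\chi_s}{\det D^2\varphi}\le\big(t^{\beta}(1-\eps)\big)^{-s}\le\Big(1-\frac1s\Big)^{-s(\beta+1)}\le B:=4^{\beta+1}.
\]
With (M2), this yields
\begin{equation}\label{eq:MAbound}
\MA_{\chi_s}\le B\,\MA_\varphi.
\end{equation}

Put $S=(n+1)s$ and $\zeta=(n\varphi+\chi_S)/(n+1)\in\CK$. We have $(n\varphi+w_S)/(n+1)=w_s$. Hence $\zeta\le\chi_s\le w_s$, with equality throughout on $\Gamma_S$. In particular $\Gamma_S\subset\Gamma_s$. At a point of $\Gamma_S$ where $\chi_s$ is differentiable, $\partial\zeta=\{\nabla\chi_s\}$. The other points of $\Gamma_S$ are $\MA_{\chi_s}$-null. Using (M3) and $(n/(n+1))^n\ge1/e$, we obtain
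\[
\MA_{\chi_s}(\Gamma_S)\le\MA_\zeta(\Gamma_S)\le|K|-\MA_\zeta(\Gamma_S^c)\le|K|-e^{-1}\MA_\varphi(\Gamma_S^c).
\]
Since $\MA_{\chi_s}(\Gamma_s)=|K|$, the bound \eqref{eq:MAbound} shows that
\[
e^{-1}\MA_\varphi(\Gamma_S^c)\le\MA_{\chi_s}(\Gamma_s\setminus\Gamma_S)\le B\,\MA_\varphi(\Gamma_s\setminus\Gamma_S).
\]
Consequently
\begin{equation}\label{eq:decay}
\MA_\varphi(\Gamma_s^c)\le\Big(1-\frac1{eB}\Big)\MA_\varphi(\Gamma_S^c)\le(n+1)^{-\delta}\MA_\varphi(\Gamma_{(n+1)s}^c).
\end{equation}

Now let $s\ge2$ be arbitrary, and let $j\ge0$ be the least integer with $(n+1)^js>1/\eps$. Applying \eqref{eq:decay} $j$ times gives
\[
\MA_\varphi(\Gamma_s^c)\le(n+1)^{-j\delta}|K|\le(s\eps)^\delta|K|.
\]
Finally, \eqref{eq:trim} gives $(1-\eps)\sigma(E)\le\mu(\partial\varphi(E))\le\|f\|_\infty\MA_\varphi(E)$ for every Borel set $E$.
\end{proof}

\subsection{Proofs of Section \ref{sec:worst}}\label{app:worst}

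\begin{proof}[Proof of Lemma \ref{lem:cut}]
Fix references $\sigma_1,\sigma_2$. Let $I=i$ with probability $m_i$, and let $X$ have conditional law $\sigma_i$ given $I=i$. For $R>0$, the law $\sigma^R$ of $X_R=X+R\theta1_{\{I=2\}}$ is a reference. Both $Y_R=T_{\sigma^R}^\mu(X_R)$ and $Y=T_{\sigma_I}^{\mu_I}(X)$ have law $\mu$. Optimality gives $\EE\langle X_R,Y_R-Y\rangle\ge0$. Writing $\ell(y)=\langle\theta,y\rangle-a$, this becomes
\[
\EE\langle X,Y_R-Y\rangle\ge R\,\EE\big[\ell(Y_R)_+-1_{\{I=2\}}\ell(Y_R)\big]\ge0.
\]
Here we used $\EE[1_{\{I=2\}}\ell(Y)]=\EE\,\ell(Y)_+=\EE\,\ell(Y_R)_+$.

The left side is bounded as $R\to\infty$. Let $(I,X,Y_\infty)$ be a subsequential limit in law of $(I,X,Y_R)$. The nonnegative integrand on the right vanishes in the limit. So, almost surely, $I=2$ exactly when $\ell(Y_\infty)>0$, and $Y_\infty$ has conditional law $\mu_i$ given $I=i$. Moreover $\EE\langle X,Y_\infty\rangle\ge\EE\langle X,Y\rangle$. Uniqueness of the two optimal couplings forces $Y_\infty=T_{\sigma_I}^{\mu_I}(X)$.

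Apply the same argument to $\nu$ and take the limits jointly. Since the targets are bounded,
\[
\|T_{\sigma^R}^\mu-T_{\sigma^R}^\nu\|_{\sigma^R}^2\longrightarrow\sum_{i=1}^2m_i\|T_{\sigma_i}^{\mu_i}-T_{\sigma_i}^{\nu_i}\|_{\sigma_i}^2 .
\]
Take the supremum over $\sigma_1$ and $\sigma_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:templates}]
A log-concave density is bounded, positive in the interior of its support, and unimodal on lines.

Suppose that \eqref{eq:regular} holds. Then $f\ge2^{-\beta}f(y)$ on $(y+K)/2$, and integration gives $f(y)|K|\le2^{n+\beta}$. Fix $y$ with $f(y)>0$. Every interior point has the form $ty+(1-t)p$ with $t>0$ and $p\in K$, so $f$ is positive there. On a chord of $K$ parametrized by $\tau\in[0,1]$, the function $f(\tau)/\tau^\beta$ is nonincreasing. So the variation of $f$ on $[\frac12,1]$ is at most $C_\beta\sup f$, and the same holds on $[0,\frac12]$ by symmetry.

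In both cases $f$ has compact support and uniformly bounded variation on lines. Hence $f\in BV(\RR^n)$. For $g\in\mathcal G_\eps$ and $\tau\in[0,1]$, the map $\id+\tau(g-\id)$ is a bi-Lipschitz bijection with Jacobian in $[(1-\eps)^n,(1+\eps)^n]$. Differentiating in $\tau$, first for mollifications of $f$, gives $\|f-f\circ g\|_{L^1}\le2^n\eps\,|Df|(\RR^n)$. Therefore
\[
2\,\TV(\mu,g_\sharp\mu)=\int|f-(f\circ g)\det Dg|\,d\lambda\le2^n\eps\,|Df|(\RR^n)+2^n\big((1+\eps)^n-1\big).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:weak} and \ref{thm:holder}}\label{app:main}

We reduce to \eqref{eq:trim} by changing the reference. This costs nothing, since Lemmas \ref{lem:lc} and \ref{lem:iterate} hold for all references.

We may assume $0<\eps<1$ in \eqref{eq:eps}. Let $a_i\in[0,1]$ be the density of the minimum $\mu\wedge\nu_i$ with respect to $\nu_i$, and put $\sigma_i'=(a_i\circ T_i)\sigma_i$. Then $(T_i)_\sharp\sigma_i'=\mu\wedge\nu_i$, and $\sigma_i-\sigma_i'$ is a nonnegative measure of mass $\TV(\mu,\nu_i)$. Thus $\sigma_1'\wedge\sigma_2'$ has mass at least $1-\eps$. Its normalization $\sigma$ is a reference, and
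\[
(1-\eps)\sigma\le\sigma_i,\qquad(T_i)_\sharp\sigma\le\frac\mu{1-\eps},\qquad i=1,2.
\]
By Theorem \ref{thm:brenier}, there are $\varphi_1,\varphi_2,\psi\in\CK$ with $T_i=\nabla\varphi_i$ and $T_\sigma^\mu=\nabla\psi$ $\sigma$-a.e. Each pair $(\varphi_i,\psi)$ satisfies \eqref{eq:trim}.

Take $s=1+1/r$, and let $\chi^i,\Gamma^i$ be the corresponding envelopes and contact sets. Subtracting the two identities \eqref{eq:grad} gives
\[
T_1-T_2=r(\nabla\chi^2-\nabla\chi^1)\in r(K-K)\qquad\sigma\text{-a.e.\ on }\Gamma^1\cap\Gamma^2.
\]
The nonnegative measure $\sigma_1-(1-\eps)\sigma$ has mass $\eps$, so
\[
\sigma_1\{T_1-T_2\notin r(K-K)\}\le\eps+(1-\eps)\sum_{i=1}^2\sigma\big((\Gamma^i)^c\big).
\]
In the log-concave case, Lemma \ref{lem:lc} bounds this by $\eps+2\eps/r\le3\eps/r$. In the $\beta$-regular case, Lemma \ref{lem:iterate} bounds it by $\eps+2\kappa(2\eps/r)^\delta$. This is at most $4\kappa(\eps/r)^\delta$, because $\kappa\ge1$ and $\delta<1/7$.

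For the bounds on $W^*$, take $\sigma_1=\sigma_2$, $\nu_1=\mu$ and $\nu_2=\nu$. Then $\|T_1-T_2\|\le D$ almost everywhere, and
\[
\|T_1-T_2\|_{\sigma_1}^2\le D^2\int_0^12r\,\sigma_1\{T_1-T_2\notin r(K-K)\}\,dr.
\]
The integral is at most $6\eps$ in the first case and $8\kappa\eps^\delta/(2-\delta)\le5\kappa\eps^\delta$ in the second. \qed

\subsection{A cascade of cuts: Proof of Theorem \ref{thm:cascade}}\label{app:cascade}

In this subsection, $\|\cdot\|$ is the $\ell^1$ norm on $\RR^k$.

\paragraph{Step 1: Pairs of polytopes.}
Let $Z=\{z\in[0,\infty)^k:\sum_lz_l=1\}$, regarded as a simplex in $\RR^{k-1}$, with vertices $v_1,\dots,v_k$. For $\gamma\in(0,1)$, let $\omega$ be the multiple of $\sum_le^{z_l/\gamma}$ with integral $k$ over $Z$. As $\gamma\to0$, the measure $\omega\,dz$ converges weakly to the sum of the unit masses at the vertices. All masses in $Z\times\RR^k$ are computed with $\omega(z)\,dz\,dy$.

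For an array $A=(A_{jl})_{j\ne l}$ of positive numbers, define
\[
\ell_j^A(z)=\gamma z_j+\sum_{l\ne j}A_{jl}z_l .
\]
For $a\in\RR^k$ such that all $\ell_j^A+a_j$ are positive on $Z$, the polytope
\[
P(A,a)=\{(z,y)\in Z\times\RR^k:0\le y_j\le\ell_j^A(z)+a_j\text{ for all }j\}
\]
has mass $m(A,a)=\int_Z\omega\prod_j(\ell_j^A+a_j)\,dz$. We call $(A,a)$ a \emph{state} if $m(A,a)=m(A,0)$. A \emph{copy} of this state is a pair
\[
\big(\Phi P(A,0),\ \Phi P(A,a)+(0,d)\big),\qquad\Phi(z,y)=\big(z,(c_jy_j+b_j(z))_{j}\big),
\]
where $c_j>0$, the $b_j$ are affine, and $d\in\RR^k$. Both members of the copy have mass $m(A,0)\prod_jc_j$.

A \emph{move} $(j,A',c)$ from $A$ consists of a positive array $A'$ that differs from $A$ only in row $j$, and a number $c\in(0,1)$ with $cA'_{jl}<A_{jl}$ for all $l\ne j$. It sends $a$ to $a'$, where $a_i'=a_i$ for $i\ne j$ and $a_j'$ solves $m(A',a')=m(A',0)$. This equation is affine in $a_j'$ with positive slope. So the map $a\mapsto a'$ is smooth near $0$ and fixes $0$.

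If $(A,a)$ is a state and $a$ is small, cut $P(A,0)$ and $P(A,a)$ by the parallel hyperplanes
\[
y_j=c\,\ell_j^{A'}(z)\qquad\text{and}\qquad y_j=c\,\big(\ell_j^{A'}(z)+a_j'\big),
\]
respectively. Each lies strictly between the bottom and top faces in the $y_j$ direction. The lower pieces have equal mass and form a copy of $(A',a')$, with scale factor $c$ in coordinate $j$.

Suppose that $c=1/2$, and put $A''=2A-A'$. The upper pieces then have heights $\frac12\ell_j^{A''}$ and $\frac12(\ell_j^{A''}+2a_j-a_j')$, and they have equal mass. Thus they form a copy of the state produced by the move $(j,A'',1/2)$. Since $\Phi$ preserves parallelism, the same cuts can be made in any copy.

\paragraph{Step 2: The linearized moves.}
We have $\ell_j^A(v_j)=\gamma$ and $\ell_j^A(v_i)=A_{ji}$ for $i\ne j$. Hence, as $\gamma\to0$,
\begin{equation}\label{eq:weights}
\partial_{a_i}m(A,0)=\int_Z\omega\prod_{j\ne i}\ell_j^A\,dz\longrightarrow\pi_i(A):=\prod_{j\ne i}A_{ji}.
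\end{equation}
Use the coordinates $u_i=\pi_i(A)a_i$ before a move and $u_i'=\pi_i(A')a_i'$ after it. The derivative of the move at $0$ then converges to the linear map
\begin{equation}\label{eq:linear}
u_i'=\frac{A'_{ji}}{A_{ji}}\,u_i\quad(i\ne j),\qquad u_j'=-\sum_{i\ne j}u_i'.
\end{equation}

\paragraph{Step 3: One round in the linear model.}
Let $\one$ be the array of ones, and let $\eta=4/k\le1/2$. Start from $A=\one$ and a vector $u$ with $\sum_iu_i=0$. Repeat the following splitting $N$ times along every branch.

Choose $j$ with $|u_j|\le\|u\|/k$, and signs $\xi_l\in\{\pm1\}$ with $\xi_lu_l=|u_l|$. Apply the two moves $(j,A^\pm,1/2)$, where $A^\pm_{jl}=A_{jl}(1\pm\eta\xi_l)$. By \eqref{eq:linear},
\[
|u_l^\pm|=|u_l|\pm\eta u_l\quad(l\ne j),\qquad u_j^\pm=u_j\mp\eta\big(\|u\|-|u_j|\big).
\]
Since $\sum_{l\ne j}u_l=-u_j$ and $k\ge8$, both branches satisfy
\begin{equation}\label{eq:growth}
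\|u^\pm\|\ge(1+\eta)\big(\|u\|-2|u_j|\big)\ge\Big(1+\frac4k\Big)\Big(1-\frac2k\Big)\|u\|\ge\Big(1+\frac1k\Big)\|u\|.
\end{equation}

Choose one of the $2^N$ branches uniformly at random, and let $N_j$ count its splittings in row $j$. At its end,
\[
\log A_{jl}=\tfrac12N_j\log(1-\eta^2)+S_{jl}\operatorname{artanh}\eta,
\]
where $S_{jl}$ is the sum of the signs $\pm\xi_l$ over these splittings. These sums are martingales, so $\EE\sum_{j\ne l}S_{jl}^2=(k-1)N$. Put $H=\sqrt{2kN}$ and note that $\operatorname{artanh}\eta<1$. By Markov's inequality, at least half of the branches satisfy
\[
(1-\eta^2)^{N_j/2}e^{-H}\le A_{jl}\le e^{H}\qquad\text{for all }j\ne l.
\]
Call these branches good.

On each good branch, apply $k$ further moves. The $j$-th resets row $j$ to ones and has $c=\frac12(1-\eta^2)^{N_j/2}e^{-H}$. The coordinates of $u$ always sum to zero, so $\sum_{i\ne j}|u_i|\ge\|u\|/2$. By \eqref{eq:linear}, each of these moves multiplies $\|u\|$ by at least $e^{-H}/2$. This completes a round.

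Every good branch now ends at $A=\one$. Its share of the initial mass is therefore exactly the product of the factors $c$ of its moves. So the total share of the good branches, and the amplification of $\|u\|$ on each of them, are at least
\[
2^{-k-1}e^{-kH}(1-\eta^2)^{N/2}\qquad\text{and}\qquad2^{-k}e^{-kH}(1+1/k)^N,
\]
respectively. We have $H=o(N)$, as well as
\[
-\tfrac12\log(1-\eta^2)\le\tfrac23\eta^2<\frac{11}{k^2},\qquad\log\Big(1+\frac1k\Big)>\frac1{2k}.
\]
Fix $N$, depending only on $k$, so large that the share is at least $q$ and the amplification is at least $2G$, where
\[
q=e^{-11N/k^2},\qquad G=e^{N/(2k)}.
\]

\paragraph{Step 4: One round for the polytopes.}
Only finitely many sequences of moves occur in Step 3, and they do not depend on $\gamma$. For the sequence of a good branch, let $\Psi$ be the composition of the exact maps $a\mapsto a'$, and let $L$ be the composition of the maps \eqref{eq:linear}. Since $\pi_i(\one)=1$, we have $D\Psi(0)\to L$ as $\gamma\to0$.

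For a state $(\one,a)$, let $u$ be the orthogonal projection of $a$ onto $\{\sum_iu_i=0\}$. Then $\|a-u\|=|\sum_ia_i|$, while
\[
0=m(\one,a)-m(\one,0)=\sum_i\partial_{a_i}m(\one,0)\,a_i+O(\|a\|^2).
\]
Given $\tau>0$, we can therefore use \eqref{eq:weights} to fix first $\gamma$ and then $a_*>0$ with the following property. For every state $(\one,a)$ with $\|a\|\le a_*$, all the cuts in these finitely many sequences are possible, and
\[
\|a-u\|\le\tau\|a\|,\qquad\|\Psi(a)-La\|\le\tau\|a\|.
\]
Cut according to the branches that Step 3 assigns to $u$. If $\tau$ is small enough in terms of $k$, each good branch satisfies
\[
G\|a\|\le\|\Psi(a)\|\le C_0\|a\|,
\]
where $C_0$ depends only on $k$. Decrease $a_*$ so that $C_0a_*<\gamma$.

We have shown that any copy of a state $(\one,a)$ with $\|a\|\le a_*$ can be divided by finitely many parallel cuts, in such a way that a share at least $q$ of its mass lies in copies of states $(\one,a')$ with $G\|a\|\le\|a'\|\le C_0\|a\|$.

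\paragraph{Step 5: Iteration.}
Let $K=P(\one,0)$, and let $\mu$ have density $\omega/m(\one,0)$ on $K$. There are states $(\one,a)$ with $a\ne0$ arbitrarily small: choose $a_1$ small, solve for $a_2$, and set the other coordinates to zero. For such a state with $\|a\|\le a_*$, let $\nu$ have density $\omega/m(\one,0)$ on $P(\one,a)$. Then $0<\TV(\mu,\nu)\le C\|a\|$.

Apply Step 4 repeatedly to the retained copies, and stop a copy as soon as its parameter has norm greater than $a_*$. This takes at most $J=1+\log(a_*/\|a\|)/\log G$ rounds. So the stopped copies have total probability at least
\[
q^J=q\,\big(\|a\|/a_*\big)^{22/k}.
\]

The parameter $a'$ of a stopped copy satisfies $a_*\le\|a'\|\le C_0a_*$. The $z$-marginals of its two normalized members have densities
\[
\frac{\omega\prod_j\ell_j^{\one}}{m(\one,0)}\qquad\text{and}\qquad\frac{\omega\prod_j(\ell_j^{\one}+a_j')}{m(\one,0)}.
\]
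The affine functions $\ell_j^{\one}=1-(1-\gamma)z_j$ have pairwise nonparallel gradients on $Z$. By unique factorization of polynomials, the two densities differ whenever $a'\ne0$. The states with $a_*\le\|a'\|\le C_0a_*$ form a compact set. Hence the $W_2$ distance between these marginals is at least some $c_0>0$ independent of $a$. The $W^*$ distance between the two members of any stopped copy is then also at least $c_0$.

Finally, apply Lemma \ref{lem:cut} at each of the finitely many cuts, and drop the nonnegative contributions of the pieces that were not retained. This gives
\[
W^*(\mu,\nu)^2\ge c_0^2\,q\,\big(\|a\|/a_*\big)^{22/k}\ge c^2\,\TV(\mu,\nu)^{22/k},
\]
with $c>0$ independent of $a$. Letting $a\to0$ proves the theorem. \qed

\end{document}
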